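# Approximating Unweighted Connected Maximum Cuts: Subexponential Time and Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Connected Max Cut (CMC) problem one looks for a connected vertex set with as many outgoing edges as possible. In the companion Max Leaf Degree (MLD) problem one looks for a subtree whose leaves have the largest total degree. For simple unweighted graphs on $n$ vertices, Schieber and Vahidi [ESA 2023] approximate both problems within $O(\log\log n)$.

We strengthen their theorem in two directions. Let $\kappa<n$ be the degeneracy of the graph. First, for $k$-vertex-connected graphs we obtain the ratio $O((\log\log\kappa)^{1/k})$ in polynomial time. If the graph has $m$ edges and no path of three vertices of degree 2, our cut has $\Omega(m/(\log\log\kappa)^{1/k})$ edges, which is best possible for every $k$. Second, for $0<\varepsilon\le 1/16$ and $\lambda=\log(1/\varepsilon)$, time $2^{O(\kappa^\varepsilon)}n^{O(1)}$ suffices for the ratio $O(\lambda/\log\lambda)$ in all graphs and $O(\lambda^{1/k})$ in $k$-connected graphs.

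Both problems therefore have constant-factor approximations in time $2^{O(n^\varepsilon)}$ for every fixed $\varepsilon>0$, and in polynomial time if the degeneracy is polylogarithmic or the connectivity is $\Omega(\log\log\log n)$. If for some $\delta>0$ there is no $2^{O(N^\delta)}$-time algorithm for 3SAT, the dependence on $\varepsilon$ is optimal up to a constant factor, for general graphs and for every fixed $k\ge3$.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Theory of computation → Graph algorithms analysis

**Keywords and phrases** connected max cut, vertex connectivity, subexponential approximation, hardness of approximation

## 1 Introduction

Let $G(V,E)$ be a simple unweighted graph with $n$ vertices and $m$ edges. The Connected Max Cut (CMC) problem asks for a set $S\subseteq V$ that induces a connected subgraph and has the largest number of edges to $V\setminus S$. The Max Leaf Degree (MLD) problem asks for a subtree of $G$ with the largest sum of $G$-degrees over its leaves.

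Schieber and Vahidi [17] gave an $O(\log\log n)$-approximation for both problems. Their main theorem finds a solution of value $\Omega(m/\log\log n)$ in every connected graph that is *reduced*, meaning that it has no path of three vertices of degree 2. Every instance can be brought to this form. We improve the theorem with deterministic algorithms, and we replace $n$ by the degeneracy $\kappa$, which is at most the maximum degree.

Our first improvement concerns vertex connectivity. In a reduced $k$-connected graph we find, in polynomial time, a solution of value
$$\Omega\big(m/(\log\log\kappa)^{1/k}\big).$$
The hidden constant is absolute (Theorem 8), and the bound is tight for every $k$ (Theorem 13). The case $k=1$ contains the theorem of [17]. For 2-connected graphs the ratio already drops to $O(\sqrt{\log\log n})$, and for $k=\Omega(\log\log\log n)$ it is constant. For $k=\omega(\log\log\log n)$ we find a connected cut with $(\frac12-o(1))m$ edges (Corollary 9).

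Our second improvement applies to all graphs and trades running time for approximation. Let $0<\varepsilon\le1/16$ and $\lambda=\log(1/\varepsilon)$. In time $2^{O(\kappa^\varepsilon)}n^{O(1)}$ we achieve the following ratios (Theorem 10).

| Graphs | Ratio achieved | Conditional lower bound |
|---|---|---|
| all | $O(\lambda/\log\lambda)$ | $\Omega(\lambda/\log\lambda)$ |
| 2-connected | $O(\sqrt\lambda)$ | $\Omega(\sqrt{\lambda/\log\lambda})$ |
| $k$-connected, $k\ge3$ | $O(\lambda^{1/k})$ | $\Omega(\lambda^{1/k})$ |

In particular, a constant factor can be achieved in time $2^{O(n^\varepsilon)}$ for every fixed $\varepsilon>0$, and in polynomial time if the degeneracy is polylogarithmic.

The lower bounds (Theorem 15) hold for fixed $k$ and sufficiently small fixed $\varepsilon$. They assume that for some $\delta>0$, 3SAT on formulas of size $N$ cannot be solved in time $2^{O(N^\delta)}$. This is much weaker than the Exponential Time Hypothesis, which has recently been reported to be false (see [14]) and which we do not use. With $\lambda=\log\log n$, the same lower bounds hold for polynomial time unless NP has quasi-polynomial time algorithms.

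Our algorithm arranges the vertices in $L$ layers by degree and deletes each with probability $p$. In a $k$-connected graph a vertex has $k$ ways to reach the higher layers, so it is cut off with probability at most about $Lp^k$. We can thus afford $p\approx L^{-1/k}$, and a cheap repair step then restores connectivity. In a general graph we get the exponent $1/2$, relative to the optimum, by deleting only vertices that do not separate one another from the root. Exhaustive search removes the need for the lowest layers.

### 1.1 Motivation and Prior Art

Hajiaghayi et al. [11] introduced CMC as a basic case of non-monotone submodular maximization under a connectivity constraint, motivated by image segmentation. They gave an $O(\log n)$-approximation, and an approximation scheme for graphs of bounded genus. Using the vertex sampling theorem of Censor-Hillel et al. [4], they also obtained a constant factor for graphs of connectivity $\Omega(\log n)$, even for general nonnegative submodular objectives. For the unweighted cut function we lower this requirement to $\Omega(\log\log\log n)$.

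Gandhi et al. [9] related CMC to subtrees with heavy leaves and gave an $O(\log n)$-approximation with edge weights. Lee et al. [15] studied Max Cut under graph constraints of bounded treewidth, and Duarte et al. [7] studied the parameterized complexity of CMC. The ratio of [17] is the best published one that we know of for general unweighted graphs.

Several of our ingredients have earlier sources. The observation that simple graphs have only $O(\log\log n)$ relevant degree scales is due to [17], and our lower bound graphs extend their recursive example with complete bipartite graphs between siblings. Joining dominating pieces by short paths is standard for connected dominating sets [10], and random dominating sets are classical [1]. Cut vertices and rooted 2-connectivity are central to the work of Daligault and Thomassé [5] on out-trees with many leaves. Lemma 7 is in the spirit of Baker's technique [3].

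Lemma 14 runs Håstad's three-bit test [12] on the multilayered PCP of Dinur et al. [6]. That PCP has been used for 3-uniform hypergraphs before, for example by Khot and Saket [13]. We include a proof because we need specific density and size bounds.

Section 2 fixes the notation, Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries and Problem Definitions

All graphs are simple, unweighted and connected, since components can be treated separately. We assume $n\ge2^{16}$, as smaller instances can be solved exactly. Connectivity always means vertex connectivity. Logarithms are binary, and in asymptotic bounds $\log x$ stands for $\max\{1,\log_2x\}$. Rounding real parameters to rationals affects only constants, and we ignore it.

A *connected set* is a nonempty $S\subseteq V$ that induces a connected subgraph. Let $\Gamma(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. For $w\colon V\to\mathbb R_{\ge0}$ write $w(U)=\sum_{v\in U}w(v)$ and
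$$\mathrm{opt}(w)=\max\{w(\Gamma(S)) : S \text{ is a connected set}\}.$$
We denote the degree function by $d$. The following lemma, essentially from [9, 11], reduces both problems to approximating $\mathrm{opt}(d)$.

▶ **Lemma 1.** *The optimum of CMC is at most $\mathrm{opt}(d)$, and that of MLD is at most $2\,\mathrm{opt}(d)$. From a connected set $S$ one can compute in polynomial time a subtree of leaf degree at least $d(\Gamma(S))$. One can also compute a connected cut whose size is at least half the number of edges with an endpoint in $\Gamma(S)$, and hence at least $d(\Gamma(S))/4$.*

**Proof.** Every edge leaving $S$ ends in $\Gamma(S)$. The internal vertices of a subtree form a connected set whose boundary contains the leaves, unless the subtree is a single edge. In that case we use $d(v)\le\mathrm{opt}(d)$, which holds for every $v$.

Conversely, attach $\Gamma(S)$ as leaves to a spanning tree of $G[S]$. For the cut, add each vertex of $\Gamma(S)$ to $S$ independently with probability $1/2$. Every edge with an endpoint in $\Gamma(S)$ is then cut with probability $1/2$, and conditional expectations remove the randomness. ◀

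Paths and cycles are trivial instances. In any other graph we shorten each maximal path of more than two degree-2 vertices to two vertices, as in [11, Lemma 2] and [17, Lemma 5]. This preserves $\mathrm{opt}(d)$ and 2-connectivity and does not increase the degeneracy, and solutions lift back. A 3-connected graph is already reduced. In Sections 3 and 4 we therefore assume that $G$ is reduced.

▶ **Lemma 2** ([11, Lemma 3])**.** *In a reduced graph one can find in polynomial time a spanning tree with at least $n/14$ leaves. Its internal vertices form a connected set $S$ with $d(\Gamma(S))\ge n/14$.*

Fix a vertex $\rho$ of minimum degree as the *root*. Adding a shortest path from $\rho$ to a connected set $S$ removes at most one vertex from $\Gamma(S)$. Consequently,
$$\text{for every } w \text{ there is a connected set } S\ni\rho \text{ with } w(\Gamma(S))\ge\mathrm{opt}(w)-\max_v w(v). \tag{1}$$

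Let $\mathrm{lo}(e)$ and $\mathrm{hi}(e)$ be the smaller and the larger degree of the endpoints of an edge $e$. To direct $e$ *upward* is to direct it from an endpoint of degree $\mathrm{lo}(e)$ to the other endpoint.

The *degeneracy* $\kappa$ is the least number such that every subgraph has a vertex of degree at most $\kappa$. Any vertex set $U$ spans at most $\kappa|U|$ edges, and at most $2m/\kappa^2$ vertices have degree above $\kappa^2$. Hence
$$|\{e:\mathrm{lo}(e)>\kappa^2\}|\le 2m/\kappa\le 2n. \tag{2}$$

## 3 The Deletion and Repair Algorithm

### 3.1 Restoring connectivity

Suppose that we want the vertices of a set $X$ to be leaves, and that each has a neighbor in a possibly disconnected set $Y$. The next lemma bounds the weight that we must give up to connect $Y$.

▶ **Lemma 3.** *Let $w\ge0$, $Y\neq\emptyset$ and $X\subseteq\Gamma(Y)$. For $t\ge0$ let $X_t=\{x\in X:w(x)>t\}$, and let $c(t)$ be the number of components of $G-X_t$ that meet $Y$. In polynomial time one can find a connected set $S$ with*
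$$w(\Gamma(S))\ge w(X)-2\int_0^\infty (c(t)-1)\,dt .$$

**Proof.** Maintain a set $X'$, initially $X$, and define $X'_t$ in the same way as $X_t$. Call a component of $G-X'$ *active* if it meets $Y$. Every vertex of $X'$ is adjacent to an active component.

While there are at least two active components, perform the following step. Take the least $t\ge 0$ such that some path avoiding $X'_t$ joins two active components. Among such paths take one with the fewest vertices of $X'$, and remove these vertices from $X'$. Call $t$ the *price* of the step.

The path has at most two vertices of $X'$. Otherwise, consider the second one and an active component adjacent to it. This component differs from one of the two components at the ends of the path, so it yields a path with fewer vertices of $X'$. A step of price $t$ thus removes weight at most $2t$, and it decreases the number of active components.

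Fix $t\ge0$. Just before the first step of price above $t$, the active components lie in distinct components of $G-X'_t$. Since $X'_t\subseteq X_t$, there are at most $c(t)$ of them. So at most $c(t)-1$ steps have price above $t$, and the prices sum to at most $\int_0^\infty(c(t)-1)\,dt$. The final active component $S$ satisfies $X'\subseteq\Gamma(S)$. ◀

### 3.2 Deleting vertices in layers

Call a set $A\subseteq V\setminus\{\rho\}$ *$k$-robust* if no $v\in A$ is separated from $\rho$ by fewer than $k$ other vertices of $A$. In a $k$-connected graph every such set is $k$-robust.

▶ **Lemma 4.** *Let $w\ge 0$, and let $A$ be a $k$-robust set partitioned into layers $A_1,\dots,A_L$. Let $0\le t_1\le\dots\le t_L$ satisfy $w(v)\le t_i$ for $v\in A_i$. Let $H_1,\dots,H_L\subseteq V\setminus A$ be sets of "hubs" with $A_i\subseteq\Gamma(H_i)$. For every $p\in(0,1)$ one can find in polynomial time a connected set $S$ with*
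$$w(\Gamma(S))\ge p(1-p^k)^L\,w(A)-2\sum_{i}t_i|H_i|.$$

**Proof.** Write $A_{>i}=\bigcup_{j>i}A_j$. For $v\in A_i$ fix a neighbor $h(v)\in H_i$, and let $C_v$ be the component of $v$ in $G-A_{>i}$. Call $v$ *rooted* if $\rho\in C_v$. All vertices of $A_L$ are rooted. If $v$ is not rooted, then $\Gamma(C_v)\subseteq A_{>i}$ separates $v$ from $\rho$, so it has at least $k$ vertices. Fix $k$ of them as the *exits* of $v$, listed in nondecreasing order of layer.

Mark each vertex of $A$ independently with probability $p$. Working down from layer $L$, call $v$ *safe* if it is rooted, or if it has an unmarked exit and its first unmarked exit is safe.

The safety of a vertex depends only on marks in strictly higher layers. The event that $z$ is the first unmarked exit of $v$ depends only on marks in layers up to that of $z$, so it is independent of the safety of $z$. For $v$ not rooted we get
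$$\Pr[v\text{ is safe}]=\sum_{z}\Pr[z\text{ is the first unmarked exit of }v]\cdot\Pr[z\text{ is safe}].$$
By induction, each $v\in A_i$ is safe with probability at least $(1-p^k)^{L-i}$.

Let $X$ be the set of marked safe vertices. The mark of a vertex is independent of its own safety, so $\mathbb E\,w(X)\ge p(1-p^k)^Lw(A)$. The same recurrence computes this expectation when some marks are fixed. By conditional expectations we can therefore choose marks that attain the bound.

Let $Y=\{\rho\}\cup\{h(v):v\text{ is safe}\}$. Then $X\subseteq\Gamma(Y)$. Fix $t\ge0$, and let $i$ be the number of indices $j$ with $t_j\le t$. Then $X_t\subseteq A_{>i}$. We claim that every safe $v\in A\setminus A_{>i}$ is connected in $G-X_t$ to $\{\rho\}\cup\bigcup_{j>i}H_j$.

The set $C_v$ avoids $X_t$, which settles the claim if $v$ is rooted. Otherwise the first unmarked exit $z$ of $v$ is safe, adjacent to $C_v$, and outside $X$. If $z\in A_{>i}$, we continue to $h(z)$. If not, we repeat the argument from $z$, which lies in a higher layer than $v$. This proves the claim.

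Every vertex of $Y$ is the root, a hub of a layer above $i$, or a neighbor of a safe vertex of $A\setminus A_{>i}$. Hence $c(t)-1\le\sum_{j:t_j>t}|H_j|$. The integral of the right side is $\sum_jt_j|H_j|$, and Lemma 3 completes the proof. ◀

In a general graph we may restrict attention to a 2-robust set.

▶ **Lemma 5.** *Let $w\ge0$ and $A\subseteq V\setminus\{\rho\}$. In polynomial time one can find a 2-robust set $A'\subseteq A$ with $\mathrm{opt}(w)\le w(A')+w(V\setminus A)+\max_vw(v)$.*

**Proof.** For distinct $u,v\ne\rho$ write $u\prec v$ if $u$ separates $v$ from $\rho$. This is the ancestor relation of a rooted forest, so dynamic programming finds a maximum weight antichain $A'\subseteq A$. Antichains are 2-robust.

Let $S$ be as in (1). Each vertex of $\Gamma(S)$ has a path to $\rho$ whose other vertices lie in $S$. So $\Gamma(S)$ is an antichain, and $w(\Gamma(S)\cap A)\le w(A')$. ◀

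### 3.3 Choosing the hubs

An *arc* is an edge with a direction. Let $F$ be a set of arcs, possibly containing both directions of an edge, and let $w_F(u)\le d(u)$ be the number of its arcs leaving $u$. We say that $F$ is *layered*, with thresholds $1\le t_0<\dots<t_L$ and exponent $0<\gamma\le1/2$, if for every $(u,v)\in F$ there is an $i\in\{1,\dots,L\}$ with
$$t_{i-1}<d(u)\le t_i\qquad\text{and}\qquad d(v)\ge t_i\,t_{i-1}^{2\gamma-1}. \tag{3}$$
The *error* of the layering is $\eta=\sum_{i=1}^Lt_{i-1}^{-\gamma}$. For example, (3) holds for upward arcs with $t_0<d(u)\le t_L$ when $t_i=t_{i-1}^{3/2}$ and $\gamma=1/4$.

▶ **Lemma 6.** *Let $F$ be layered as above. The following sets can be found in polynomial time.*

*(a) If $G$ is $k$-connected and $p\in(0,1)$, a connected set $S$ with*
$$w_F(\Gamma(S))\ge p(1-p^k)^L|F|-8\eta m-d(\rho).$$
*For $p=(2L)^{-1/k}$ this gives $|F|\le4L^{1/k}\big(d(\Gamma(S))+8\eta m+n\big)$.*

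*(b) In any graph, a connected set $S$ with $\mathrm{opt}(w_F)\le O(\sqrt L)\big(d(\Gamma(S))+\eta m+n\big)$.*

**Proof.** Write $w=w_F$ and $U_i=\{u:t_{i-1}<d(u)\le t_i\}$. Form $H_i$ by taking each vertex of degree at least $t_it_{i-1}^{2\gamma-1}$ independently with probability $q_i=t_{i-1}^{\gamma-1}$. Let $B_i$ be the set of vertices of $U_i$ with no arc into $H_i$. At most $2m/s$ vertices have degree at least $s$, and $q_i\le t_{i-1}^{-\gamma}$. Hence
$$\mathbb E\,[t_i|H_i|]\le 2m\,t_{i-1}^{-\gamma},\qquad \mathbb E\,w(H_i)\le2m\,t_{i-1}^{-\gamma}.$$
Since $G$ is simple, the arcs leaving $u\in U_i$ have $w(u)$ distinct heads, all eligible for $H_i$. Therefore
$$\mathbb E\,w(B_i)=\sum_{u\in U_i}w(u)(1-q_i)^{w(u)}\le\frac{|U_i|}{q_i}\le2m\,t_{i-1}^{-\gamma}.$$
By conditional expectations, choose each $H_i$ so that $2t_i|H_i|+w(H_i)+w(B_i)\le8m\,t_{i-1}^{-\gamma}$.

Let $A_i$ be $U_i\setminus B_i$ with the root and the hubs of all layers removed, and let $A=\bigcup_iA_i$. Then
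$$w(V\setminus A)+2\sum_it_i|H_i|\le8\eta m+d(\rho).$$
Part (a) follows from Lemma 4, because $w(V)=|F|$ and $(1-\frac1{2L})^L\ge\frac12$. For part (b), take $A'$ from Lemma 5 and apply Lemma 4 to it with $k=2$ and $p=(2L)^{-1/2}$. This gives $w(A')\le4\sqrt L\,(d(\Gamma(S))+8\eta m+n)$, and the bound of Lemma 5 finishes the proof. ◀

### 3.4 Vertices of small degree

▶ **Lemma 7.** *Let $1\le W\le n$ be an integer. Put $w(v)=d(v)$ if $d(v)\le W$, and $w(v)=0$ otherwise. In time $2^{W}n^{O(1)}$ one can find a connected set $S$ with $\mathrm{opt}(w)\le4w(\Gamma(S))+11n$.*

**Proof.** Root a spanning tree $T$ at $\rho$. While possible, take a deepest vertex whose remaining subtree has more than $W$ vertices, put it in a set $Z$, and discard that subtree. Finally add $\rho$ to $Z$. Then $|Z|\le n/W+1$. Call the components of $T-Z$ *cells*. Each cell has at most $W$ vertices and is adjacent to $Z$.

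Declare each cell *open* with probability $1/2$, pairwise independently. Let $Y_0$ be the union of $Z$ and the cells that are not open. For an open cell $P$, call $S_P\subseteq P$ *feasible* if every component of $G[S_P]$ has a neighbor in $Y_0$. By exhaustive search, find a feasible $S_P$ that maximizes $w(P\cap\Gamma(Y_0\cup S_P))$.

Put $Y=Y_0\cup\bigcup_PS_P$ and $X=\Gamma(Y)$. Every component of $G[Y]$ meets $Z$. In Lemma 3 we thus have $c(t)\le|Z|$ for all $t$, and $c(t)=1$ for $t\ge W$. We obtain a connected set $S$ with $w(\Gamma(S))\ge w(X)-2n$.

To bound $w(X)$, let $S^*$ be the set given by (1). For each $v\in\Gamma(S^*)\setminus Z$ fix a path from $v$ to $\rho$ whose other vertices lie in $S^*$. Let $g(v)$ be its first vertex outside the cell of $v$. Call $v$ *lucky* if its cell is open and $g(v)\in Y_0$. This happens with probability at least $1/4$.

In an open cell $P$, take the inner vertices of the subpaths from $v$ to $g(v)$, over all lucky $v\in P$. They form a feasible set $S'_P\subseteq S^*$, and every lucky $v\in P$ lies in $\Gamma(Y_0\cup S'_P)$. So $w(X)$ is at least the weight of the lucky vertices, and
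$$\mathbb E\,w(X)\ge\tfrac14\big(\mathrm{opt}(w)-W-W|Z|\big)\ge\tfrac14\big(\mathrm{opt}(w)-3n\big).$$
Pairwise independent bits have a sample space of size $O(n)$, and we try all of its points. ◀

### 3.5 Combining the subroutines

Let $0<\varepsilon\le1/16$ and $\lambda=\log(1/\varepsilon)$. We may assume $\lambda\le\log\log n$. Indeed, for $\varepsilon=1/\log n$ the running time below is already polynomial, and the claimed ratios increase with $\lambda$. Put
$$W=\lceil\max\{\kappa^\varepsilon,\log n\}\rceil,\qquad M=\sqrt W,\qquad K=\sqrt\lambda\ge2 .$$
Note that $\kappa^2\le M^{4/\varepsilon}$. Every edge belongs to at least one of the following classes.

- $E_0$: $\mathrm{lo}(e)>\kappa^2$.
- $E_1$: $\mathrm{hi}(e)\le W$.
- $E_2$: $\mathrm{lo}(e)\le M$ and $\mathrm{hi}(e)>W$.
- $E_3$: $M<\mathrm{lo}(e)\le\kappa^2$ and $\mathrm{hi}(e)\ge\mathrm{lo}(e)^K$.
- $E_4$: $M<\mathrm{lo}(e)\le\kappa^2$ and $\mathrm{hi}(e)<\mathrm{lo}(e)^K$.

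We use three layered sets of arcs, each with $t_0=M$.

| Arcs | Threshold $t_i$ | $\gamma$ | Number of layers |
|---|---|---|---|
| $E_3$, upward | $t_{i-1}^{K}$ | $1/2$ | $O(\lambda/\log\lambda)$ |
| $E_4$, both directions | $t_{i-1}^{1+1/(2K)}$ | $1/(4K)$ | $O(\lambda^{3/2})$ |
| $E_3\cup E_4$, upward | $t_{i-1}^{3/2}$ | $1/4$ | $O(\lambda)$ |

In the first row, $d(v)\ge d(u)^K>t_i$ for an arc $(u,v)$ of layer $i$. In the second, $d(v)\ge d(u)^{1/K}>t_{i-1}^{1/K}=t_it_{i-1}^{2\gamma-1}$. The third row is the example given after (3). So (3) holds in every row.

The tails have degree at most $M^{4/\varepsilon}$ in the first and third rows, and at most $M^{4K/\varepsilon}$ in the second. This gives the stated numbers of layers.

**Algorithm 1.** *Input:* a reduced $k$-connected graph $G$, where $k\ge1$, and $\varepsilon$.

1. Compute the set of Lemma 2.
2. Let $\tau_0=360^4$ and $\tau_i=\tau_{i-1}^{3/2}$. Let $L\ge1$ be least with $\tau_L\ge\kappa^2$, and let $j=\lceil L^{1/k}\rceil$. Let $F_i$ be the edges with $\tau_{i-1}<\mathrm{lo}(e)\le\tau_i$, directed upward. With $\gamma=1/4$, apply Lemma 6(a) to each of $F_1,\dots,F_j$ separately and, if $j<L$, to $F_{j+1}\cup\dots\cup F_L$.
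3. Apply Lemma 7 with the parameter $W$.
4. Apply Lemma 4 with one layer, $k=1$, $p=1/2$, $w=d$ and $t_1=M$. The layer consists of the lower-degree endpoints of $E_2$ other than $\rho$. The hubs are the vertices of degree above $W$.
5. Apply Lemma 6(a) to the first and third rows of the table, and Lemma 6(b) to the second.
6. Return the computed set $S$ with the largest $d(\Gamma(S))$.

Every call to Lemma 6(a) uses the value of $p$ specified there for its own number of layers. Step 3 takes time $2^{O(\kappa^\varepsilon)}n^{O(1)}$, and the other steps take polynomial time.

## 4 The Approximation Ratio of the Algorithm

Let $\mathrm{ALG}$ be the value $d(\Gamma(S))$ of the returned set. Step 1 gives $n\le14\,\mathrm{ALG}$. Hence each layered set $F$ passed to Lemma 6(a), with $L'$ layers and error $\eta$, satisfies
$$|F|\le60\,(L')^{1/k}(\mathrm{ALG}+\eta m). \tag{4}$$

### 4.1 Bounding the total number of edges

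▶ **Theorem 8.** *For every $k\ge1$, in a reduced $k$-connected graph one can find in polynomial time a connected cut, and a subtree, of value $\Omega(m/(\log\log\kappa)^{1/k})$. The hidden constant is absolute. Hence CMC and MLD have polynomial time $O((\log\log\kappa)^{1/k})$-approximations in all $k$-connected graphs.*

**Proof.** We use only Steps 1 and 2. Here $L=O(\log\log\kappa)$. Since $\tau_0\ge2^8$, the numbers $\tau_i^{1/4}$ at least double from one index to the next. Layer $i$ therefore contributes at most $2^{1-i}/360$ to the error.

By (4), $L^{1/k}\le j$ and $j2^{1-j}\le1$, we have
$$\sum_{i\le j}|F_i|\le60\Big(j\,\mathrm{ALG}+\frac{2m}{360}\Big),\qquad
\sum_{i>j}|F_i|\le60j\Big(\mathrm{ALG}+\frac{2^{1-j}m}{360}\Big)\le60\Big(j\,\mathrm{ALG}+\frac m{360}\Big).$$
At most $\tau_0n$ edges have $\mathrm{lo}(e)\le\tau_0$, and by (2) at most $2n$ have $\mathrm{lo}(e)>\tau_L$. Summing gives
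$$m\le(\tau_0+2)n+120j\,\mathrm{ALG}+m/2 .$$
Thus $m=O(L^{1/k}\,\mathrm{ALG})$. Lemma 1 and $\mathrm{opt}(d)\le2m$ complete the proof. ◀

▶ **Corollary 9.** *In $k$-connected graphs with $k=\omega(\log\log\log\kappa)$, one can find in polynomial time a connected cut with $(\frac12-o(1))m$ edges.*

**Proof.** All degrees exceed $t_0=k-1$, and $\kappa\ge k\to\infty$. Let $F$ be the edges with $\mathrm{lo}(e)\le\kappa^2$, directed upward. By (2), $|F|=(1-o(1))m$. Use $t_i=t_{i-1}^{3/2}$ and $\gamma=1/4$, so that $L=O(\log\log\kappa)$ and $\eta=O(k^{-1/4})$.

Apply Lemma 6(a) with $p=1-(\ln L+\sqrt k)/k=1-o(1)$. Then $Lp^k\le e^{-\sqrt k}$, and $d(\rho)\le2m/n=o(m)$. So $(1-o(1))m$ edges have their tail in $\Gamma(S)$, and Lemma 1 applies. ◀

Complete graphs show that the constant $1/2$ cannot be increased.

### 4.2 Bounding the optimum

We now reach the main theorem.

▶ **Theorem 10.** *Let $0<\varepsilon\le1/16$ and $\lambda=\log(1/\varepsilon)$. On simple unweighted graphs of degeneracy $\kappa$, CMC and MLD can be approximated in deterministic time $2^{O(\kappa^\varepsilon)}n^{O(1)}$ within a factor $O(\lambda/\log\lambda)$. On $k$-connected graphs the factor is also $O(\lambda^{1/k})$. All hidden constants are absolute.*

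**Proof.** We first bound the errors. Put $\ell=\log\log n$, so that $\lambda\le\ell$ and $\log M\ge\ell/2$. Each row of the table in Section 3.5 has error
$$\eta\le O(\lambda^{3/2})\,M^{-1/(4K)}\le O(\ell^{3/2})\,2^{-\sqrt\ell/8}=O(1/\ell).$$
Also $1/M=O(1/\ell)$. The proof of Theorem 8 gives $m=O(\ell\cdot\mathrm{ALG})$. Hence $\eta m$, $m/M$ and $n$ are all $O(\mathrm{ALG})$.

Let $w_1$ be the weight function of Lemma 7, and let $w_4(u)$ be the number of edges of $E_4$ at $u$. Since $w_1(u)$ is at least the number of edges of $E_1$ at $u$,
$$\mathrm{opt}(d)\le2|E_0|+\mathrm{opt}(w_1)+2|E_2|+2|E_3|+\mathrm{opt}(w_4). \tag{5}$$

The first two terms are $O(\mathrm{ALG})$, by (2) and Lemma 7. In Step 4 the layer has total degree at least $|E_2|-n$, and $t_1|H_1|\le M\cdot2m/W=2m/M$. Lemma 4 thus gives $|E_2|=O(\mathrm{ALG})$.

The first row of the table and (4) give $|E_3|=O(\lambda/\log\lambda)\,\mathrm{ALG}$. The second row and Lemma 6(b) give $\mathrm{opt}(w_4)=O(\lambda^{3/4})\,\mathrm{ALG}$. Together these prove $\mathrm{opt}(d)=O(\lambda/\log\lambda)\,\mathrm{ALG}$.

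For a $k$-connected graph, the last two terms of (5) sum to at most $2|E_3\cup E_4|$. By the third row and (4), this is $O(\lambda^{1/k})\,\mathrm{ALG}$. Lemma 1 converts the returned set into solutions of both problems. ◀

▶ **Corollary 11.** *With $\lambda=\max\{4,\log(\log\kappa/\log\log n)\}$, the ratios of Theorem 10 are achieved in polynomial time. For general graphs the ratio is $O(\log\log\kappa/\log\log\log\kappa)$, and it is constant if $\kappa\le(\log n)^{O(1)}$.*

**Proof.** For $\varepsilon=2^{-\lambda}$ we have $\kappa^\varepsilon\le\log n$. ◀

## 5 Lower Bounds

One construction shows that both theorems are tight in the sense stated in the introduction. Hypergraphs may have repeated hyperedges. A hypergraph is *$(r,a)$-dense* if every set consisting of a fraction $x$ of its vertices contains at least a fraction $(x-1/r)/a$ of its hyperedges. The condition is linear in $x$, so it passes to a disjoint union of copies of the hypergraph.

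Fix integers $k\ge1$ and $r\ge4$. Let $\mathcal A$ be the complete $k$-uniform hypergraph on $n_A=2kr$ vertices, and let $m_A$ be its number of hyperedges. A set of density $x>1/r$ has more than $2k$ vertices, so it contains at least a fraction $x(x/2)^{k-1}$ of the hyperedges. Hence $\mathcal A$ is $(r,a)$-dense for $a=(2r)^{k-1}$.

### 5.1 From dense hypergraphs to graphs

▶ **Lemma 12.** *Let $\mathcal B$ be an $h$-uniform $(r,b)$-dense hypergraph with $n_B\ge3$ vertices and $m_B\ge1$ hyperedges, where $b$ is a positive integer and $k\le h\le2kr$. Put $L=2ar$, $J=\lceil b/a\rceil$ and $D=ab\,n_An_B$. In time polynomial in its size, one can construct a reduced $k$-connected graph $G$ with $m$ edges such that:*

1. *$\log m=O\big((J+1)^L\log(m_Am_BD)\big)$.*
2. *Every connected cut has at most $4m/r$ edges, if the last hypothesis is strengthened as in the remark below.*
3. *If some set $I$ of exactly half the vertices of $\mathcal B$ contains at most a fraction $1/(2LJ)$ of its hyperedges, then $G$ has a connected cut with at least $m/8$ edges.*

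*Remark.* Density is used only for item 2, and no further hypothesis is needed for it: item 2 holds whenever $\mathcal B$ is $(r,b)$-dense. The construction and items 1 and 3 are valid for any $h$-uniform $\mathcal B$, dense or not. We use the lemma in this form.

**Proof.** We build *pieces*. A piece consists of disjoint complete bipartite graphs, called *bicliques*, arranged in a rooted tree and joined by *link* edges. Each biclique has a designated first side. The *base piece* is $K_{D,D}$. For a piece $P$, let $\mu(P)$ count the edges in its base bicliques and $\nu(P)$ the edges in its other bicliques.

Let $P$ and $Q$ be pieces such that $D$ divides $\mu(P)$ and $\mu(Q)$. The piece $P*Q$ has a new top biclique with first side $A$ and second side $B$, where
$$|A|=\frac{m_B\,\mu(Q)}{b\,n_B},\qquad|B|=\frac{m_A\,\mu(P)}{a\,n_A}.$$
These are multiples of $an_A$ and $bn_B$, respectively. Partition $A$ into copies of $\mathcal A$, and $B$ into copies of $\mathcal B$. Attach a new copy of $P$ to each hyperedge on $A$, and a new copy of $Q$ to each hyperedge on $B$. To attach a copy, match the hyperedge by link edges into the first side of the copy's top biclique.

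The copies of $P$ have total $\mu$-value $a|A||B|$, and the copies of $Q$ have total $\mu$-value $b|A||B|$. Therefore
$$\mu(P*Q)=(a+b)|A||B|\le2m_Am_B\,\mu(P)\mu(Q), \tag{6}$$
and this value is again divisible by $D$.

Let $P_0$ be the base piece. Given $P_i$, put $Q_0=P_i$, $Q_j=P_i*Q_{j-1}$ for $1\le j\le J$, and $P_{i+1}=Q_J$. Let $G=P_L$. Its tree of bicliques has height $LJ$.

All sides have at least $\max\{k,3\}$ vertices, and all attaching matchings have at least $k$ edges. So $G$ is reduced and $k$-connected. Each biclique has at least $D\ge rh$ edges and is attached by at most $h$ links. So there are at most $m/r$ links.

*Size.* The ratio $z=\nu/\mu$ satisfies
$$z(P*Q)=\frac{1+a\,z(P)+b\,z(Q)}{a+b}.$$
Solving this recurrence gives
$$z(P_{i+1})-z(P_i)=\frac1a\Big(1-\Big(\frac b{a+b}\Big)^{J}\Big)\in\Big[\frac1{2a},\frac1a\Big],$$
because $(1+a/b)^J\ge2$. Hence $r\mu(G)\le\nu(G)\le2r\mu(G)$. In particular $\mu(G)\le m/r$ and $\nu(G)\ge m/2$.

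With $T=2m_Am_B$, inequality (6) gives $T\mu(P_{i+1})\le(T\mu(P_i))^{J+1}$. Since $m=O(r\mu(G))$ and $r\le D$, item 1 follows.

*Upper bound.* Suppose that $\mathcal B$ is $(r,b)$-dense. Call a vertex set of a piece *admissible* if it misses every attached copy, at any depth, whose hyperedge it misses. We claim that an admissible set in a piece $R$ cuts at most $\mu(R)+2\nu(R)/r$ biclique edges. This is clear for the base piece.

Let $R=P*Q$, and let the set omit a fraction $x$ of $A$ and a fraction $y$ of $B$. It cuts at most $(x+y)|A||B|$ edges of the top biclique. By density, it misses copies of $P$ of total $\mu$-value at least $(x-1/r)|A||B|$, and copies of $Q$ of total $\mu$-value at least $(y-1/r)|A||B|$. These copies contribute nothing. Applying induction to the others bounds the total by
$$(x+y)|A||B|+\Big(\mu(R)-\big(x+y-\tfrac2r\big)|A||B|\Big)+\tfrac2r\big(\nu(R)-|A||B|\big)=\mu(R)+\tfrac2r\,\nu(R).$$

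Now let $S$ be a connected set of $G$. There is a unique highest biclique that meets $S$. Add to $S$ all vertices of the proper ancestors of this biclique. This does not change which biclique edges are cut.

The enlarged set is admissible. A copy containing the highest biclique has its hyperedge among the added vertices. Any other copy contains no added vertex, and $S$ can enter it only through its hyperedge. So $S$ cuts at most $\mu(G)+2\nu(G)/r+m/r\le4m/r$ edges, which is item 2.

*A large cut.* Put $\theta=1/(2LJ)$, and define a set $S(R)$ for each piece $R$. In the base piece take all vertices. In $P*Q$ take $A$, and take $B$ without the copies of $I$. Then add the recursively defined set in every attached copy whose hyperedge is not contained in a copy of $I$.

By induction, $S(R)$ is connected and contains the first side of the top biclique. It cuts half of the top edges of $P*Q$, and it continues into all copies of $P$ and at least a fraction $1-\theta$ of the copies of $Q$. Again by induction, in a piece of height $s$ it cuts at least $\frac12(1-\theta)^s\nu(R)$ edges. For $G$ this is at least $\nu(G)/4\ge m/8$, which is item 3. ◀

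▶ **Theorem 13.** *For all integers $k\ge1$ and $r\ge4$ there is a reduced $k$-connected graph with $\log\log n=O((2r)^k)$ in which every connected cut has at most $4m/r$ edges. Thus, for every $k$, there are arbitrarily large reduced $k$-connected graphs in which the optima of CMC and MLD are $O(m/(\log\log n)^{1/k})$, with an absolute constant.*

**Proof.** Take $\mathcal B=\mathcal A$ and $b=a$ in Lemma 12. Then $J=1$, $L=(2r)^k$ and $\log(m_Am_BD)=O(k\log(kr))$. So $\log\log n=O(L)$, which gives $r=\Omega((\log\log n)^{1/k})$. By Lemma 1, the optimum of MLD is at most 8 times that of CMC. ◀

### 5.2 A hard family of dense hypergraphs

We use the following standard consequence of the PCP theorem [2] and parallel repetition [16], in the regular form obtained from [8]. For $0<s<1/2$, a 3CNF formula of size $N$ can be transformed in time $N^{O(\log(1/s))}$ into a Label Cover instance. The instance consists of a biregular bipartite graph with sides $U,U'$, label sets $\Sigma,\Sigma'$ of size $s^{-O(1)}$, and a map $\pi_e\colon\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=(u,u')$ if $\pi_e$ maps the label of $u$ to that of $u'$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $s$ of them.

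▶ **Lemma 14.** *Fix $h\ge3$. Given $r\ge4$ and a 3CNF formula of size $N\ge2$, one can construct in time $N^{2^{O(r\log r)}}$ an $h$-uniform hypergraph with the following properties. If the formula is satisfiable, some set of exactly half the vertices contains at most a fraction $(2r)^{-2h}$ of the hyperedges. Otherwise the hypergraph is $(r,16r^{h-1})$-dense.*

**Proof.** Put $\zeta=\frac12(2r)^{-2h}$, $s=\zeta/(1024r^6)$ and $\ell=8r$. For $1\le j\le\ell$, the *queries* of level $j$ are the tuples in $U^j\times(U')^{\ell-j}$, with label set $\Sigma_j=\Sigma^j\times(\Sigma')^{\ell-j}$. A *point* of level $j$ is a pair $(q,y)$, where $q$ is a query of that level and $y\in\{\pm1\}^{\Sigma_j}$. We measure points by choosing a uniform level and then a uniform point in it.

Sample a triple of points as follows.

1. Choose independent uniform edges $e_1,\dots,e_\ell$. Their endpoints determine a query $q_j$ in each level, and $q_j$ is uniform in its level.
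2. Choose a uniform pair $i<j$. Let $\pi\colon\Sigma_j\to\Sigma_i$ apply $\pi_{e_t}$ in each coordinate $i<t\le j$, and the identity elsewhere.
3. Choose uniform $y_1\in\{\pm1\}^{\Sigma_i}$ and $y_2\in\{\pm1\}^{\Sigma_j}$. Put $y_3(\sigma)=-y_1(\pi(\sigma))\,y_2(\sigma)\,\xi(\sigma)$, where the signs $\xi(\sigma)$ are independent and equal $-1$ with probability $\zeta$.
4. Output $(q_i,y_1)$, $(q_j,y_2)$ and $(q_j,y_3)$.

*Satisfiable formulas.* A satisfying labeling gives each query $q$ a label $\sigma_q$, with $\pi(\sigma_{q_j})=\sigma_{q_i}$ always. The points $(q,y)$ with $y(\sigma_q)=1$ form half of every level. The triple lies among them only if $\xi(\sigma_{q_j})=-1$, which has probability $\zeta$.

*Unsatisfiable formulas.* Let $f$ map points to $[0,1]$ and have mean $x\ge1/r$. We show that the product of $f$ over the triple has expectation at least $3x^3/32$.

Write $f_q=f(q,\cdot)$. For $\alpha\subseteq\Sigma_j$, let $\pi_2(\alpha)$ be the set of labels with an odd number of preimages in $\alpha$. Given the edges and $i,j$, Fourier expansion shows that the expected product equals
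$$\sum_{\alpha\subseteq\Sigma_j}\hat f_{q_i}(\pi_2(\alpha))\,\hat f_{q_j}(\alpha)^2\,(2\zeta-1)^{|\alpha|}.$$
If $\pi_2(\alpha)=\emptyset$, then $|\alpha|$ is even and the term is nonnegative. The term $\alpha=\emptyset$ equals $\phi_i\phi_j^2$, where $\phi_t$ is the mean of $f_{q_t}$.

Let $\Delta$ be the expectation of the sum of the terms with $\pi_2(\alpha)\ne\emptyset$. By Cauchy–Schwarz, Parseval and $(1-2\zeta)^{2|\alpha|}\le1/(4\zeta|\alpha|)$,
$$\Delta^2\le\frac1{4\zeta}\,\mathbb E\sum_{\alpha:\,\pi_2(\alpha)\ne\emptyset}\frac{\hat f_{q_i}(\pi_2(\alpha))^2\,\hat f_{q_j}(\alpha)^2}{|\alpha|}.$$
Label each query $q$ independently by choosing a nonempty $\alpha$ with probability $\hat f_q(\alpha)^2$ and then a uniform element of $\alpha$. With the remaining probability use an arbitrary label. The last expectation is at most the probability that $\pi$ maps the label of $q_j$ to that of $q_i$.

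This probability is at most $s$. Indeed, fix the labels, $i$, $j$ and all edges except $e_j$. Then the $j$-th coordinates of the labels of $q_j$ and $q_i$ define a labeling of the original instance, and it must satisfy $e_j$. Hence $|\Delta|\le\sqrt{s/(4\zeta)}=1/(64r^3)$.

For the main term, fix the edges and put $\Phi=\sum_t\phi_t$. Suppose that $\Phi\ge4$, and consider the indices $j$ with $\phi_1+\dots+\phi_j\ge\Phi/2$. Their values $\phi_j$ sum to at least $\Phi/2$, so their squares sum to at least $\Phi^2/(4\ell)$. Each such index has $\sum_{i<j}\phi_i\ge\Phi/2-1\ge\Phi/4$. Thus $\sum_{i<j}\phi_i\phi_j^2\ge\Phi^3/(16\ell)$.

It follows that, for every value of $\Phi$, the average of $\phi_i\phi_j^2$ over pairs is at least $(\Phi/\ell)^3/8-8/\ell^3$. Since $\mathbb E[\Phi/\ell]=x$, convexity bounds the expected product from below by
$$\frac{x^3}8-\frac1{64r^3}-\frac1{64r^3}\ge\frac{3x^3}{32}.$$

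*The hypergraph.* Replace each point by at least $32h^2r^h$ copies, so that points of the same level have equally many copies and all levels have the same size. These copies are the vertices. Sample a triple, replace its points by independent uniform copies, and append $h-3$ independent uniform vertices. A vertex is repeated with probability at most $r^{-h}/32$. Discard those outcomes, and list the others as hyperedges with multiplicities proportional to their probabilities.

As $|\Sigma_j|=2^{O(r\log r)}$, the number of vertices and a common denominator of the probabilities are at most $N^{2^{O(r\log r)}}$.

For a satisfiable formula, the copies of the half described above contain at most a fraction $2\zeta$ of the hyperedges. For an unsatisfiable formula, take a vertex set of density $x\ge1/r$, and let $f$ record the fraction of the copies of each point that lie in it. The set contains at least a fraction
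$$\frac{3x^h}{32}-\frac{r^{-h}}{32}\ge\frac{x^h}{16}\ge\frac{x}{16r^{h-1}}$$
of the hyperedges. For $x<1/r$ the density condition is vacuous. ◀

### 5.3 Hardness of approximation

Define $g_1(\lambda)=\lambda/\log\lambda$, $g_2(\lambda)=\sqrt{\lambda/\log\lambda}$, and $g_k(\lambda)=\lambda^{1/k}$ for $k\ge3$.

▶ **Theorem 15.** *For every fixed $k\ge1$ there is $c_k>0$ such that the following statements hold for deterministic algorithms for CMC and MLD on simple unweighted $k$-connected graphs.*

*(a) Suppose that, for some $\delta>0$, 3SAT has no $2^{O(N^\delta)}$-time algorithm. Then for every sufficiently small fixed $\varepsilon>0$, no algorithm with running time $2^{O(n^\varepsilon)}n^{O(1)}$ achieves the ratio $c_k\,g_k(\log(1/\varepsilon))$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no polynomial time algorithm achieves the ratio $c_k\,g_k(\log\log n)$.*

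**Proof.** Put $h=\max\{k,3\}$ and $b=16r^{h-1}$. Let $\mathcal B$ be the hypergraph of Lemma 14, and build the graph of Lemma 12 from it. We have $2LJ\le4r(a+b)\le(2r)^{2h}$. So a satisfiable formula gives a connected cut with at least $m/8$ edges, by item 3. An unsatisfiable formula gives none with more than $4m/r$ edges, by item 2. The gap is $r/32$ for CMC, and by Lemma 1 at least $r/256$ for MLD.

The parameters of Lemma 12 are as follows.

- For $k=1$ we have $L=2r$ and $J=16r^2$.
- For $k=2$ we have $L=4r^2$ and $J=8r$.
- For $k\ge3$ we have $L=(2r)^k$ and $J\le4$.

By item 1, the reduction runs in time $N^{2^{O(\psi)}}$, where $\psi$ is $r\log r$, $r^2\log r$ and $r^k$ in the three cases. For every large $\lambda$ we can therefore choose $r=\Omega(g_k(\lambda))$ so that both the running time and $n$ are at most $N^{2^{\lambda/2}}$.

For (a), take $\lambda=\log(1/\varepsilon)$. Then $n^\varepsilon\le N^{\sqrt\varepsilon}$. If $\varepsilon\le\delta^2$, an algorithm whose ratio is below the gap would decide 3SAT in time $2^{O(N^\delta)}$.

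For (b), take $\lambda=\log\log N$. The reduction takes quasi-polynomial time, and $\log\log n\le\frac32\lambda$. So the gap is $\Omega(g_k(\log\log n))$. ◀

## 6 Conclusions and Future Research

We determined, up to a constant factor, the fraction of the edges that a connected cut can be guaranteed to contain in a reduced $k$-connected simple graph. Under the assumption of Theorem 15(a), we also determined how the best ratio achievable in time $2^{O(n^\varepsilon)}$ depends on $\varepsilon$, for general graphs and for every fixed connectivity $k\ge3$.

For 2-connected graphs our bounds on this ratio differ by a factor of $\sqrt{\log\lambda}$, and we leave this gap open. We have not optimized the constants. The choice of hubs in Lemma 6 uses the absence of weights and parallel edges, and it would be interesting to find the corresponding trade-off between time and connectivity for weighted graphs.
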